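\documentclass[a4paper,11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\eps}{\varepsilon}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{\Large SHARP LIMITS FOR ESTIMATING THE SIGNAL-TO-NOISE RATIO
UNDER LINEAR LONG MEMORY NOISE: GAUSSIAN VERSUS NON-GAUSSIAN INNOVATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} A smooth signal and a long memory noise share the lowest
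frequencies, and this limits how small a signal-to-noise ratio (SNR) can be
measured. We determine the limit for signals of Sobolev smoothness
$\alpha>1/2$. The noise is a linear process with memory exponent
$\gamma\in(0,1)$, unknown coefficients with regularly decaying increments, and
i.i.d.\ innovations with four moments and a log-density whose second derivative
is bounded. For Gaussian innovations, uniformly consistent estimation of the SNR
in decibels is possible exactly when the signal power is of larger order than
$n^{-2\alpha\gamma/(2\alpha+\gamma)}$. For each non-Gaussian law the limit is
polynomially smaller. It is $n^{-\gamma}$ if $\gamma<1/2$ and
$n^{-4\alpha\gamma/(4\alpha+2\gamma-1)}$ if $\gamma>1/2$, and knowing the
distribution of the noise would not lower it in the worst case. We find the
minimax error at every SNR level above the limit, with a logarithmic gap in the
non-Gaussian case at $\gamma=1/2$. We also find the minimax rate for the noise
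power. For $\alpha=2$, Giordano and Coretto state a root-$n$ rate when
$\gamma\ge5/8$. In our model the exact threshold is $4/7$ for Gaussian
innovations and $5/9$ otherwise.
\end{quote}

\section{Introduction}

A signal-to-noise ratio compares the power of the structural part of a record
with the power of its random part. Suppose that we observe
\begin{equation}\label{model}
Y_t=s(t/n)+\eps_t,\qquad \eps_t=\sum_{j\ge0}\psi_ja_{t-j},\qquad t=1,\dots,n,
\end{equation}
where $s$ is smooth, the $a_t$ are i.i.d., and $\psi_j\sim C_1j^{-(1+\gamma)/2}$
with $0<\gamma<1$. The autocovariances of the noise then decay like
$t^{-\gamma}$. The quantities of interest are
\[
P:=\int_0^1s^2-\Big(\int_0^1s\Big)^2,\qquad \sigma^2:=\Var[\eps_t],\qquad
\SNR:=10\log_{10}(P/\sigma^2).
\]

\citet{GC} study this model with $s\in C^2$, motivated by audio and EEG records
that contain $1/f$-type noise. They estimate $\sigma^2$ by the variance of kernel
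residuals. The error stated in their Remark~4 is $O_p(n^{-1/2})$ for
$\gamma\ge5/8$ and $O_p(n^{-4\gamma/5})$ for $\gamma<5/8$. Their SNR theory
concerns a fixed signal, although some of the applications they mention, such as
single neurons and gravitational waves, involve very low SNR. They also take care
to allow non-Gaussian innovations where they can. This suggests three questions.
How low an SNR can be measured? How far can $5/8$ be lowered? Does the innovation
law affect the answers?

We answer these questions under the assumptions of Section~\ref{sec:setup}. Over
signals with $P\ge\rho$, the minimax error in decibels is of order
\[
(n^\gamma\rho)^{-1/2}+\omega_n/\rho
\]
when $\rho/\omega_n\to\infty$, and it does not tend to zero otherwise. The minimax
error for $\sigma^2$ is of order $n^{-1/2}+\delta_n$. The rates $\omega_n$ and
$\delta_n$ depend on the innovation law only through whether it is Gaussian.
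Table~\ref{tab} gives them for signals with two derivatives.

\begin{table}[h]
\centering
\caption{Exact rates under A1--A4 with $\alpha=2$. In the non-Gaussian case with
$\gamma=1/2$, the first row is $n^{-1/2}$ up to a factor $\log n$.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
 & Gaussian & non-Gaussian\\
\midrule
Lowest measurable power $\omega_n$ & $n^{-4\gamma/(4+\gamma)}$ &
$\max\{n^{-\gamma},\,n^{-8\gamma/(7+2\gamma)}\}$\\
Noise power rate $\delta_n$ & $n^{-4\gamma/(4+\gamma)}$ & $n^{-5\gamma/(5+\gamma)}$\\
$\sigma^2$ is root-$n$ estimable iff & $\gamma\ge4/7$ & $\gamma\ge5/9$\\
\bottomrule
\end{tabular}
\end{table}

The reason for the difference is as follows. Any smoother absorbs some noise
power. If the noise is Gaussian, a fixed fraction of that power can be moved into
a random signal without changing the law of the data. If it is not Gaussian, some
nonlinear function of the differenced series is correlated with the innovations at
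frequency zero. Such a function is almost free of the signal. It can therefore
serve as an instrument that measures the absorbed power. For the SNR this removes
the whole cost, in rate, of not knowing the noise spectrum.

The Gaussian exponent is the classical one for estimating $s$ itself under long
memory \citep{HH,W96}. The Gaussian upper bounds are therefore expected, and what
is new there is that the scalars $P$ and $\sigma^2$ cannot be estimated faster. For
Gaussian noise with known covariance, signals can be detected well below the
estimation rate \citep{Ing,LLM}. Our non-Gaussian $\omega_n$ is the rate suggested
by that theory, but we attain it with unknown covariance. That uncertainty about
the noise creates an ``SNR wall'' is an idea of \citet{TS}, in whose work the
amount of uncertainty is prescribed. Minimax rates for the error variance are
known for independent errors \citep{WBCL,SGWH,AL}, where the lower bounds also
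hide noise in a random regression function. Beyond short memory, \citet{LK} give
upper bounds in a random design model. We know of no earlier sharp rates for
either problem in model \eqref{model} with unknown $\psi$.

Identification through non-Gaussianity goes back to \citet{Geary} and \citet{Rei}.
\citet{LR} used higher order spectra to recover the filter of a linear process.
The closest rate phenomenon that we know is in the partially linear model with
independent data, where Gaussian treatment noise is a barrier that other laws can
avoid \citep{MSZ,JMS}. Lower bounds that perturb a spectrum near zero appear in
\citet{GRS}, and the scale decomposition used below is the wavelet variance
\citep{PW}.

Section~\ref{sec:setup} gives the assumptions and Section~\ref{sec:proc} the
estimator. Section~\ref{sec:snr} treats the SNR and Section~\ref{sec:noise} the
noise power. Section~\ref{sec:concl} concludes. The proofs are in the Appendix and
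use no result of \citet{GC}.

\section{Setup and assumptions}\label{sec:setup}

Fix $\alpha>1/2$, $\gamma\in(0,1)$ and $L\ge1$, and put $\eta=(1+\gamma)/2$.
Sequences are indexed by $\Z$, and one-sided sequences vanish at negative indices.
We write $*$ for convolution, $(\nabla x)_t=x_t-x_{t-1}$, and
$\tilde x(\lambda)=\sum_tx_te^{-\ii t\lambda}$. A tilde also denotes the Fourier
transform of a function on $\R$.

\begin{description}
\item[A1.] $s$ is the restriction to $[0,1]$ of a continuous function on $\R$,
also called $s$, with
$\|s\|_H^2:=\int(1+\lambda^2)^\alpha|\tilde s(\lambda)|^2d\lambda\le L^2$.
\item[A2.] $j^\eta\psi_j$ has a finite limit, $\psi_j\ge j^{-\eta}/L$ for $j\ge L$,
and $\|\psi\|_*:=\sup_{j\ge0}(1+j)^{1+\eta}|\psi_j-\psi_{j-1}|\le L$.
\item[A3.] The $a_t$ are i.i.d.\ with a law $Q$ that has mean $0$, variance $1$ and
a finite fourth moment.
\item[A4.] $Q$ has a positive density whose logarithm has a bounded second
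derivative.
\end{description}

Every $s\in C^2[0,1]$ satisfies A1 with $\alpha=2$ and some $L$. Assumption A2 is a
uniform version of the long memory condition of \citet{GC}, with one addition, the
bound on the increments. Every causal invertible ARFIMA filter of fractional order
$(1-\gamma)/2$ satisfies it for some $L$. Assumption A4 is used only in lower
bounds. It holds for the Gaussian, logistic and Student laws.

Let $\CC$ be the set of pairs $(s,\psi)$ that satisfy A1 and A2, and let
$\CC(\rho)$ be its subset with $P\ge\rho$. Let $\psi^\circ$ be the coefficient
sequence of $(1-z)^{\eta-1}$. We take $L$ so large that $\psi^\circ$ satisfies A2
with $L/2$ in place of $L$. The law $Q$ is fixed. Positive constants $c,C$ may
depend on $\alpha,\gamma,L,Q$. Set $\nu=0$ if $Q$ is Gaussian and $\nu=1$
otherwise, and define
\begin{equation}\label{rates}
\delta_n:=n^{-\frac{(2\alpha+\nu)\gamma}{2\alpha+\nu+\gamma}},\qquad
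\omega_n:=\begin{cases}
n^{-2\alpha\gamma/(2\alpha+\gamma)}&\text{if }\nu=0,\\
n^{-\gamma}&\text{if }\nu=1,\ \gamma\le1/2,\\
n^{-4\alpha\gamma/(4\alpha+2\gamma-1)}&\text{if }\nu=1,\ \gamma>1/2.
\end{cases}
\end{equation}

For vectors indexed by $1,\dots,n$, put $\langle u,v\rangle_n=n^{-1}\sum u_tv_t$
and $\|u\|_n^2=\langle u,u\rangle_n$, and let $\bar u$ be the average. With
$s_t=s(t/n)$, define $P_n=\|s-\bar s\|_n^2$ and $V_n=\|\eps-\bar\eps\|_n^2$. Thus
$V_n$ is the sample variance of the unobserved noise.

\section{The smoothing and correction procedure}\label{sec:proc}

Let $q=\lceil\alpha\rceil$. Split $\{1,\dots,n\}$ into consecutive blocks of length
$b$, except that the last block has length in $[b,2b)$. Let $\Pi$ be the least
squares projection on polynomials of degree less than $q$ in each block. Let
$\sqrt b\,y_0,\dots,\sqrt b\,y_{q-1}$ be an orthonormal basis of these polynomials
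on $\{0,\dots,b-1\}$, with $y_0\equiv1/b$, extended by zero. The noise power that
the smoother absorbs in a block is
\[
B:=\sum_{i<q}\|y_i*\psi\|_2^2 .
\]

We estimate $B$ one scale at a time. Let $g_l$, $l\ge1$, be the maximal overlap
Daubechies wavelet filters with $q$ vanishing moments \citep[Chapters 4 and 5]{PW}.
They are real and supported in $[0,2q2^l)$, the first coefficient $g_1(0)$ is not
zero, and
\begin{equation}\label{daub}
\sum_{l\ge1}|\tilde g_l|^2=1\ \text{a.e.},\qquad \|g_l\|_2^2=2^{-l},\qquad
|\tilde g_l(\lambda)|\le C|2^l\lambda|^q .
\end{equation}
Define $y_{i,l}(kb+j)=g_l(k)\,y_i(j)$ for $0\le j<b$. Then
$\tilde y_{i,l}(\lambda)=\tilde g_l(b\lambda)\tilde y_i(\lambda)$, and so
$B=\sum_{i,l}\|y_{i,l}*\psi\|_2^2$.

Let $p_1,p_2,\dots$ list all one-sided finitely supported rational sequences, with
repetitions allowed, so that $p_r$ is supported in $[0,r]$. Put
$\Gamma_r=1+\sum_j(1+j)^2|p_r(j)|$. The instruments are
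\[
Z_{r,t}:=\exp\{\ii\,(p_r*\nabla Y)_t\}.
\]
Let $T=\{t:n/3<t\le2n/3\}$ and $N=|T|$, and let $\bar Z_r$ be the average of
$Z_{r,t}$ over $T$. For a filter $y$ and a maximal lag $J$, set
\[
\hat U(y,J):=\sum_{r\le\log n}\frac{2^{-r}}{\Gamma_r^2}\sum_{|j|\le J}
\Big|\frac1N\sum_{t\in T}(y*Y)_{t+j}(Z_{r,t}-\bar Z_r)\Big|^2 .
\]
This estimates $\|y*\psi\|_2^2$ up to an unknown factor, which is nearly the same
for all low frequency filters $y$. We calibrate the factor on $y_{0,1}$, where the
signal is negligible.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1.} Input: the data, a block length $b$ and, for the
corrected version, a largest scale $M$.
\begin{enumerate}
\item In the \emph{plain} version set $\hat B=0$. In the \emph{corrected} version
set $\hat v=N^{-1}\sum_{t\in T}(y_{0,1}*Y)_t^2$ and
\[
\hat B=\frac{\hat v}{\hat U(y_{0,1},\sqrt{bn})}
\sum_{i<q}\ \sum_{l\ge1:\,2^lb\le M}\hat U\big(y_{i,l},\sqrt{2^lbM}\big).
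\]
\item Return $\hat\sigma^2=\|Y-\Pi Y\|_n^2+\hat B$,
$\hat P=\|Y-\bar Y\|_n^2-\hat\sigma^2$ and
$\widehat{\SNR}=10\log_{10}(\hat P/\hat\sigma^2)$.
\end{enumerate}
\hrule\medskip

Undefined ratios and logarithms are set to zero. If $b$ and $M$ are $o(n)$, only
observed values are used once $n$ is large. The error bound involves
\begin{equation}\label{Sb}
S(b):=\sum_{l\ge0:\,2^lb\le n}\frac{(2^lb)^{1/2-\gamma}}{n^{1/2}}\asymp
\begin{cases}n^{-\gamma}&\gamma<1/2,\\ n^{-1/2}\log(2n/b)&\gamma=1/2,\\
n^{-1/2}b^{1/2-\gamma}&\gamma>1/2,\end{cases}
\end{equation}
and $\varrho(\mu):=\min\{P_n,(\mu/n)^{2\alpha}\}$. Note that
$cn^{-\gamma}\le S(b)\le Cb^{-\gamma}$.

\begin{theorem}\label{th:main}
Assume A1--A3, $b\to\infty$ and $b=o(n)$. The following hold uniformly over $\CC$.
\begin{itemize}
\item[(i)] The plain version satisfies
$\hat\sigma^2-V_n=O_p\{(b/n)^{2\alpha}+b^{-\gamma}\}$.
\item[(ii)] If $Q$ is not Gaussian, $(b/n)^{2\alpha}=o(b^{-\gamma})$ and
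$1\le M=o(n)$, the corrected version satisfies
\[
\hat\sigma^2-V_n=O_p\Big\{(b/n)^{2\alpha}+S(b)+b^{-2\gamma}+M^{-\gamma}
+\frac Mn\varrho(M)\Big\}.
\]
\end{itemize}
\end{theorem}

Part (ii) does not require a density or any particular nonzero cumulant. The same
estimator serves all non-Gaussian laws. From now on we use the plain version if
$\nu=0$ and the corrected version if $\nu=1$, with
\begin{equation}\label{bchoice}
b\asymp n\,\omega_n^{1/(2\alpha)} .
\end{equation}

\section{The lowest measurable signal-to-noise ratio}\label{sec:snr}

Put $e_n(\rho):=(n^\gamma\rho)^{-1/2}+\omega_n/\rho$. Infima below are over all
estimators $T_n$, which may depend on $\alpha,\gamma,L,\rho$ and $Q$.

\begin{theorem}\label{th:snr}
Assume A1--A3.
\begin{itemize}
\item[(i)] Let $\rho=\rho_n\le1$ satisfy $\rho/\omega_n\to\infty$, and take
$M\asymp n(n^\gamma\rho)^{-1/2}$. Then $\widehat{\SNR}-\SNR=O_p\{e_n(\rho)\}$
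uniformly over $\CC(\rho)$. If $\nu=1$ and $\gamma=1/2$, this holds with
$\omega_n\log n$ in place of $\omega_n$, both in the condition on $\rho$ and in
$e_n$.
\item[(ii)] Assume also A4. There are $c,\rho_0>0$ such that, for all large $n$ and
all $\rho\in(0,\rho_0]$,
\[
\inf_{T_n}\sup_{\CC(\rho)}\Pr\big[\,|T_n-\SNR|\ge c\min\{1,e_n(\rho)\}\big]\ge1/3 .
\]
If $\nu=1$, this holds even when $\psi$ is known to equal $\psi^\circ$.
\end{itemize}
\end{theorem}

\begin{corollary}
Assume A1--A4, and exclude the case $\nu=1$, $\gamma=1/2$. For
$\rho_n\le\min\{1,\rho_0\}$, the SNR in decibels can be estimated consistently,
uniformly over $\CC(\rho_n)$, if and only if $\rho_n/\omega_n\to\infty$.
\end{corollary}

\begin{remark}
For fixed $\rho$ the rate is $n^{-\gamma/2}$ for every $Q$. The innovation law
matters for weak signals. When $\nu=1$ and $\gamma<1/2$, the limit $n^{-\gamma}$
does not depend on $\alpha$, and the proof shows that it already applies to a
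signal of known shape in noise of known law. Three unknown infinite dimensional
objects, namely $s$, $\psi$ and $Q$, then cost nothing in rate.
\end{remark}

\section{Optimal estimation of the noise power}\label{sec:noise}

For $\sigma^2$ strong signals are the difficult ones, because they disturb the
measurement of the noise at the lowest frequencies. Non-Gaussianity still helps,
but the dependence on $\alpha$ remains.

\begin{theorem}\label{th:noise}
Assume A1--A3.
\begin{itemize}
\item[(i)] Take $M\asymp\delta_n^{-1/\gamma}$. Uniformly over $\CC$,
$\hat\sigma^2-V_n=O_p(\delta_n)$ and
$\hat\sigma^2-\sigma^2=O_p(n^{-1/2}+\delta_n)$.
\item[(ii)] There is $c>0$ such that, for all large $n$,
\[
\inf_{T_n}\sup_{\CC}\Pr\big[\,|T_n-\sigma^2|\ge c\,\delta_n\big]\ge1/3 .
\]
Under A4 the same holds with $n^{-1/2}+\delta_n$ in place of $\delta_n$.
\end{itemize}
\end{theorem}

\begin{corollary}
Under A1--A4, $\sigma^2$ can be estimated at rate $n^{-1/2}$ uniformly over $\CC$
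if and only if $\gamma\ge(2\alpha+\nu)/(4\alpha+2\nu-1)$. For $\alpha=2$ this
threshold is $4/7$ if $Q$ is Gaussian and $5/9$ otherwise. Strictly above the
threshold, $\sqrt n(\hat\sigma^2-V_n)\to0$ in probability.
\end{corollary}

The rates of \citet{GC} refer to a fixed $s\in C^2[0,1]$ and a fixed filter. A
minimax bound alone does not exclude better rates in that sense, so we treat it
separately. Let $\mathcal B$ be the Banach space of one-sided sequences for which
$\|\psi\|_*<\infty$ and $j^\eta\psi_j$ converges. Let $\mathcal O$ be the open
subset of $C^2[0,1]\times\mathcal B$ on which $\psi_0\ne0$ and
$\lim j^\eta\psi_j>0$. Every point of $\mathcal O$ satisfies their assumptions on
the signal and the filter.

\begin{theorem}\label{th:generic}
Assume A3, suppose that $Q$ has a density, and define $\delta_n$ with $\alpha=2$.
For any sequence of estimators $T_n$, the set of $(s,\psi)\in\mathcal O$ at which
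$T_n-\sigma^2=O_p(\delta_n/\log n)$ is meagre. In particular its complement is
dense in $\mathcal O$.
\end{theorem}

\begin{remark}
The tuning does not require knowledge of $\gamma$. Compute $\hat v$ with block
length $b_0=\lfloor n^{1/4}\rfloor$ and put $\hat\gamma=-\log\hat v/\log b_0$. By
Lemma~\ref{l:filter} and \eqref{vhat} below, $|\hat\gamma-\gamma|\le C/\log n$ with
probability tending to one. Use $\hat\gamma$ in the formulas for $b$ and $M$, and
round to powers of two. The exponents are Lipschitz in $\gamma$. On that event the
resulting pair is therefore one of a bounded number of deterministic pairs of the
prescribed orders. A union bound shows that Theorems \ref{th:snr}(i) and
\ref{th:noise}(i) still hold.
\end{remark}

\section{Conclusions and final remarks}\label{sec:concl}

With Gaussian innovations, ordinary smoothing with the right block length is rate
optimal for both the SNR and the noise power. With any other innovation law the
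noise absorbed by the smoother can be measured, and the Gaussian limits no longer
apply.

The results have several restrictions. The correction relies on the linear
structure with independent innovations and on the increment bound in A2. It needs
$\alpha$, the level $\rho$ when the target is the SNR, and the knowledge that $Q$
is not Gaussian. Its constants depend on $Q$, and we make no claim about finite
samples. Finally, a factor $\log n$ separates the two bounds of
Theorem~\ref{th:snr} when $\nu=1$ and $\gamma=1/2$.

\begin{center}\textbf{\Large Appendix}\end{center}

Write $\I[F]=(2\pi)^{-1}\int_{-\pi}^\pi F(\lambda)d\lambda$. We use three
elementary facts. First, splitting the integral at $|\lambda|=1/\mu$ shows that,
for $\mu\ge1$,
\begin{equation}\label{bath}
0\le K\le C,\quad \I[K]\le C/\mu\quad\Longrightarrow\quad
\I[K|\lambda|^{\gamma-1}]\le C\mu^{-\gamma}.
\end{equation}
Second, a quadratic form in the $a_t$ has variance at most $C$ times its squared
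Frobenius norm. Hence, for finitely many linear forms $X_k$ in the $a_t$,
\begin{equation}\label{quad}
\Var\Big[\sum_kX_k^2\Big]\le C\sum_{k,k'}\Cov[X_k,X_{k'}]^2 .
\end{equation}
Third, let $W\in L^h$ be a function of $(a_t)$, where $h\in\{2,4\}$. Let $W^{(k)}$
be obtained by replacing $a_k$ with an independent copy $a_k'$. Then
\begin{equation}\label{burk}
\|W-\E W\|_{L^h}^2\le C\sum_k\|W-W^{(k)}\|_{L^h}^2 .
\end{equation}
This follows from the inequalities of Burkholder and Minkowski applied to the
martingale differences $\E[W-W^{(k)}\mid a_t,\,t\le k]$, as in \citet{Wu}.

For $y=y_{i,l}$ and $\mu=2^lb$, \eqref{daub} shows that $y$ is supported in
$[0,2q\mu)$ and that
\begin{equation}\label{yprop}
\|y\|_2^2=1/\mu,\qquad\|y\|_1\le C,\qquad
|\tilde y(\lambda)|\le C\min\{1,\mu|\lambda|\}^q .
\end{equation}
Assumptions A1--A3 are in force in Lemmas \ref{l:signal}--\ref{l:cross}.

\begin{lemma}\label{l:signal}
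\emph{(a)} $\|s-\Pi s\|_n^2\le C(b/n)^{2\alpha}$.
\emph{(b)} $\sum_t(\nabla s)_t^2\le C$ and $|\sqrt{P_n}-\sqrt P|\le Cn^{-1/2}$.
\emph{(c)} For $y=y_{i,l}$ and $\mu=2^lb$,
$n^{-1}\sum_{2q\mu\le t\le n}(y*s)_t^2\le C\varrho(\mu)$.
\end{lemma}

\begin{proof}
Let $\|f\|_H<\infty$. By Poisson summation the sequence $f(t/n)$ has transform
$n\sum_k\tilde f(n(\lambda+2\pi k))$. Apply the Cauchy--Schwarz inequality with
weights $1+|\lambda+2\pi k|^{2\alpha}$, whose reciprocals have a bounded sum. This
gives
\begin{equation}\label{samp}
\frac1n\sum_{t\in\Z}f(t/n)^2\le
C\int(1+|\lambda/n|^{2\alpha})|\tilde f(\lambda)|^2d\lambda .
\end{equation}

(a) Let $s^{\rm lo}$ be the part of $s$ with frequencies $|\lambda|\le n/b$. By
\eqref{samp}, $\|s-s^{\rm lo}\|_n^2\le C(b/n)^{2\alpha}$. Taylor's formula on each
block gives
\[
\|s^{\rm lo}-\Pi s^{\rm lo}\|_n^2\le C(b/n)^{2q}\int|(s^{\rm lo})^{(q)}|^2
\le C(b/n)^{2\alpha}.
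\]

(b) For $0\le u\le1/n$ apply \eqref{samp} to $f=s-s(\cdot-u)$. Since $2\alpha>1$,
we have $(1+|\lambda/n|^{2\alpha})\min\{1,|\lambda/n|^2\}\le
Cn^{-1}(1+\lambda^2)^\alpha$. Hence $\sum_t|s(t/n)-s(t/n-u)|^2\le C$. The choice
$u=1/n$ gives the first claim. Integrating over $u$ shows that the step function
$s(\lceil n\,\cdot\rceil/n)$ is within $Cn^{-1/2}$ of $s$ in $L^2[0,1]$. This gives
the second claim.

(c) Apply \eqref{samp} and \eqref{yprop} to $f=\sum_jy(j)s(\cdot-j/n)$ to get the
bound $C(\mu/n)^{2\alpha}$. Since $y$ annihilates constants, Young's inequality
gives the bound $CP_n$.
\end{proof}

\begin{lemma}\label{l:filter}
\begin{itemize}
\item[(a)] $|\tilde\psi(\lambda)|^2\le C|\lambda|^{\gamma-1}$ on $[-\pi,\pi]$, and
$|\Cov[\eps_0,\eps_t]|\le C(1+|t|)^{-\gamma}$.
\item[(b)] $\|y_i\|_\infty\le C/b$, $|\tilde y_i(\lambda)|\le C/(1+b|\lambda|)$ on
$[-\pi,\pi]$, and $B\le Cb^{-\gamma}$.
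\item[(c)] For $x=y_{i,l}*\psi$, $\mu=2^lb$ and $J\ge\mu$,
\[
\|x\|_2^2\le C\mu^{-\gamma},\qquad\|x\|_1^2\le C\mu^{1-\gamma},\qquad
\sum_{j>J}x_j^2\le C\mu^2J^{-2-\gamma}.
\]
\item[(d)] $v:=\|y_{0,1}*\psi\|_2^2\ge cb^{-\gamma}$ for large $b$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The sequence $d=\nabla\psi$ sums to zero. Therefore
$|\tilde d(\lambda)|\le\sum_j|d_j|\min\{2,j|\lambda|\}\le C|\lambda|^\eta$, and we
divide by $|1-e^{-\ii\lambda}|$. The covariance bound follows from
$|\psi_j|\le C(1+j)^{-\eta}$.

(b) The first bound is equivalence of norms on polynomials of degree less than $q$.
Such a polynomial has at most $q$ monotone pieces, so $\|\nabla y_i\|_1\le C/b$.
This gives the second bound. The third follows from (a) and \eqref{bath}.

(c) The first bound follows from (a), \eqref{bath} and \eqref{yprop}. For
$j\ge4q\mu$ we have
$|x_j|=|\sum_ky_{i,l}(k)(\psi_{j-k}-\psi_j)|\le C\mu j^{-1-\eta}$. The other two
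bounds follow, using the first bound for the indices $j<4q\mu$.

(d) For $b/2\le j<b$ we have $(y_{0,1}*\psi)_j=g_1(0)b^{-1}\sum_{k\le j}\psi_k$. By
A2 this has modulus at least $cb^{-\eta}$ when $b$ is large.
\end{proof}

\begin{lemma}\label{l:smooth}
Uniformly over $\CC$, $\|Y-\Pi Y\|_n^2=V_n-B+O_p\{(b/n)^{2\alpha}+S(b)\}$ and
$V_n-\sigma^2=O_p\{S(1)\}$.
\end{lemma}

\begin{proof}
Put $u=s-\Pi s$, extended by zero. Then
\[
\|Y-\Pi Y\|_n^2=V_n+\bar\eps^2-\|\Pi\eps\|_n^2+2\langle u,\eps\rangle_n+\|u\|_n^2 .
\]
Here $\E\bar\eps^2\le Cn^{-\gamma}$, and Lemma~\ref{l:signal}(a) bounds
$\|u\|_n^2$.

Since $u$ sums to zero on each block, $u=\nabla U$ with $\|U\|_2\le2b\|u\|_2$.
Splitting at $|\lambda|=1/b$ gives
\[
\I[|\tilde u\tilde\psi|^2]\le Cb^{1-\gamma}\|u\|_2^2+Cb^{-1-\gamma}\|U\|_2^2
\le Cb^{1-\gamma}\|u\|_2^2 .
\]
So $\Var\langle u,\eps\rangle_n\le Cn^{-\gamma}(b/n)^{2\alpha}$, and this term is
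$O_p\{n^{-\gamma}+(b/n)^{2\alpha}\}$.

Next, $n\|\Pi\eps\|_n^2$ is the sum of the squared coordinates of $\eps$ in the
orthonormal polynomial bases of the blocks. By Lemma~\ref{l:filter}(a,b),
coordinates from blocks $k$ and $k'$ have covariance at most
$Cb^{1-\gamma}(1+|k-k'|)^{-\gamma}$ in modulus. Each block of length $b$
contributes $bB$ to the mean, so $\E\|\Pi\eps\|_n^2=B+O(b^{1-\gamma}/n)$. By
\eqref{quad} and \eqref{Sb},
\[
\Var\|\Pi\eps\|_n^2\le Cn^{-1}b^{1-2\gamma}\sum_{1\le k\le n/b}k^{-2\gamma}
\le CS(b)^2 .
\]
In the same way $\Var\|\eps\|_n^2\le CS(1)^2$, which gives the last claim.
\end{proof}

For an instrument $p=p_r$ define
\[
w=p*\nabla\psi,\qquad Z_t^\circ=e^{\ii(w*a)_t}-\E e^{\ii(w*a)_t},\qquad
\beta_j=\E[a_{-j}Z_0^\circ],\qquad\theta_r=\sum_j\beta_j .
\]
Replacing $a_{-j}$ with an independent copy shows that $|\beta_j|\le2|w_j|$. So $w$
and $\beta$ are one-sided, and for $|\lambda|\le\pi$
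\begin{equation}\label{beta}
|w_j|+|\beta_j|\le C\Gamma_r(1+j)^{-1-\eta},\qquad
\big||\tilde\beta(\lambda)|^2-|\theta_r|^2\big|\le C\Gamma_r^2|\lambda|^\gamma .
\end{equation}
The second bound uses $\gamma<\eta$. Put
$\Lambda_n=\sum_{r\le\log n}2^{-r}\Gamma_r^{-2}|\theta_r|^2$, so that
$\Lambda_n\le C$. The next lemma is the only place where the upper bounds use
non-Gaussianity.

\begin{lemma}\label{l:instr}
If $Q$ is not Gaussian, then $\Lambda_n\ge c$ for all large $n$, uniformly over
$\CC$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the characteristic function of $Q$, and put
\[
H(x)=\E[(a_0-\ii x)e^{\ii xa_0}]=-\ii\{\varphi'(x)+x\varphi(x)\}.
\]
Taylor's formula gives $|H(x)|\le Cx^2$ for all real $x$. Since
$\varphi\not\equiv e^{-x^2/2}$, there is $x_0$ with $H(x_0)\ne0$. For real
$w\in\ell^2(\Z)$ define
\[
\Theta(w)=\sum_j\E\big[(a_{-j}-\ii w_j)e^{\ii(w*a)_0}\big]
=\sum_jH(w_j)\,\E\exp\Big\{\ii\sum_{k\ne j}w_ka_{-k}\Big\}.
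\]
The $j$th term is continuous on $\ell^2$ and bounded by $Cw_j^2$, so $\Theta$ is
continuous on $\ell^2$. It is also shift invariant. Let $w^0$ have the single
nonzero entry $x_0$. Then $\Theta(w^0)=H(x_0)\ne0$. Finally,
$\Theta(p_r*\nabla\psi)=\theta_r$, because $p_r*\nabla\psi$ is summable with sum
zero.

Let $\mathcal D$ be the closure in $\ell^2$ of the set of all $\nabla\psi$ with
$\psi$ satisfying A2. The bound on $\|\psi\|_*$ makes $\mathcal D$ compact, and the
lower bound on $\psi_j$ shows that $0\notin\mathcal D$. Let $d\in\mathcal D$. The
transform of a nonzero one-sided $\ell^2$ sequence is nonzero almost everywhere
\citep[Theorem 17.18]{Rudin}. Hence only the zero sequence is orthogonal to all
shifts of $d$. So $p*d$ approximates $w^0$ in $\ell^2$ for suitable finitely
supported rational $p$. By continuity and shift invariance, $\Theta(p_r*d)\ne0$ for
some $r$.

The open sets $\{d:\Theta(p_r*d)\ne0\}$ therefore cover $\mathcal D$, and those
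with $r\le r_0$ suffice for some $r_0$. The function
$\sum_{r\le r_0}2^{-r}\Gamma_r^{-2}|\Theta(p_r*d)|^2$ is continuous and positive on
$\mathcal D$, so it has a positive minimum.
\end{proof}

\begin{lemma}\label{l:cross}
Let $y=y_{i,l}$, $\mu=2^lb$, $J\ge\mu$ and $J+2q\mu\le n/4$. For large $n$,
\begin{multline*}
\E\big|\hat U(y,J)-\Lambda_n\|y*\psi\|_2^2\big|\le C\Big[
\frac Jn\{\mu^{-\gamma}+\varrho(\mu)\}
+\Big(\frac{\mu^{1-\gamma}}n\{\mu^{-\gamma}+\varrho(\mu)\}\Big)^{1/2}\\
+\mu^2J^{-2-\gamma}+\I\big[|\tilde y|^2|\lambda|^{2\gamma-1}\big]\Big].
\end{multline*}
\end{lemma}

\begin{proof}
Fix $r$ and drop it from the notation. Put $x=y*\psi$ and
\[
\hat z_j=\frac1N\sum_{t\in T}(y*Y)_{t+j}(Z_t-\bar Z),\qquad
z_j=\sum_k\beta_kx_{j+k}.
\]
We first show that, for $|j|\le J$,
\begin{equation}\label{zj}
\E|\hat z_j-z_j|^2\le\epsilon^2:=C\Gamma^2\{\mu^{-\gamma}+\varrho(\mu)\}/n .
\end{equation}
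Write $(y*Y)_{t+j}=D_t+X_t$, where $D_t=(y*s)_{t+j}$ and $X_t=(x*a)_{t+j}$. Then
$\E X_tZ_t^\circ=z_j$. With $R_t=Z_t-\bar Z-Z_t^\circ$ and sums over $t\in T$,
\begin{equation}\label{three}
\hat z_j-z_j=\frac1N\sum D_tZ_t^\circ+\frac1N\sum(X_tZ_t^\circ-z_j)
+\frac1N\sum(D_t+X_t)R_t .
\end{equation}
We have $|Z_t^\circ-Z_t^{\circ(k)}|\le|w_{t-k}||a_k-a_k'|$. By \eqref{burk} and
Young's inequality, for deterministic $u$,
\begin{equation}\label{L4}
\Big\|\sum u_tZ_t^\circ\Big\|_{L^4}\le C\Gamma\|u\|_2,\qquad
\|X_t\|_{L^4}\le C\|x\|_2 .
\end{equation}
Together with Lemma~\ref{l:signal}(c), this bounds the first term of \eqref{three}
as required.

For the second term, replacing $a_k$ with $a_k'$ changes $\sum X_tZ_t^\circ$ by
\[
(a_k-a_k')\sum_{t\in T}x_{t+j-k}Z_t^\circ
+\sum_{t\in T}X_t^{(k)}(Z_t^\circ-Z_t^{\circ(k)}).
\]
By H\"older's inequality and \eqref{L4}, the $L^2$ norm of this change is at most
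\[
C\Gamma\Big(\sum_{t\in T}x_{t+j-k}^2\Big)^{1/2}+C\|x\|_2\sum_{t\in T}|w_{t-k}| .
\]
The sum over $k$ of the squares is at most $C\Gamma^2N\|x\|_2^2$. Now use
\eqref{burk} and Lemma~\ref{l:filter}(c).

For the third term, $|Z_t-e^{\ii(w*a)_t}|\le|(p*\nabla s)_t|$.
Lemma~\ref{l:signal}(b) then gives
\[
\Big(\frac1N\sum|R_t|^2\Big)^{1/2}\le C\Gamma n^{-1/2}
+\Big|\frac1N\sum Z_t^\circ\Big| ,
\]
which has $L^4$ norm at most $C\Gamma n^{-1/2}$. The $L^4$ norm of
$\{N^{-1}\sum(D_t+X_t)^2\}^{1/2}$ is at most
$C\{\mu^{-\gamma}+\varrho(\mu)\}^{1/2}$. The Cauchy--Schwarz and H\"older
inequalities complete the proof of \eqref{zj}.

From \eqref{zj},
\[
\E\Big|\sum_{|j|\le J}|\hat z_j|^2-\|z\|_2^2\Big|
\le(2J+1)\epsilon^2+2\|z\|_1\epsilon+\sum_{|j|>J}|z_j|^2 .
\]
By \eqref{beta} and Lemma~\ref{l:filter}(c),
$\|z\|_1^2\le C\Gamma^2\mu^{1-\gamma}$. Since $x$ and $\beta$ are one-sided,
Young's inequality gives
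\[
\sum_{|j|>J}|z_j|^2\le\|\beta\|_1^2\sum_{j>J}x_j^2
+\|x\|_1^2\sum_{j>J}|\beta_j|^2\le C\Gamma^2\mu^2J^{-2-\gamma}.
\]
Finally $\tilde z(\lambda)=\tilde x(\lambda)\tilde\beta(-\lambda)$. By \eqref{beta}
and Lemma~\ref{l:filter}(a), $\|z\|_2^2$ differs from $|\theta|^2\|x\|_2^2$ by at
most $C\Gamma^2\I[|\tilde y|^2|\lambda|^{2\gamma-1}]$. Multiply these bounds by
$2^{-r}\Gamma_r^{-2}$ and sum over $r$.
\end{proof}

\paragraph{Proof of Theorem \ref{th:main}.}
Part (i) follows from Lemma~\ref{l:smooth}, because $B+S(b)\le Cb^{-\gamma}$. For
(ii), let $\mathcal E$ be the stated bound. By Lemma~\ref{l:smooth} it suffices to
show that $\hat B-B=O_p(\mathcal E)$.

Let $\hat U$ be the double sum in Algorithm~1. Apply Lemma~\ref{l:cross} with
$J=\sqrt{\mu M}$, and sum over $i$ and over $\mu=2^lb\le M$. Since
$\varrho(\mu)\le\varrho(M)$, the first three terms give, up to constants,
\[
S(b)+\frac Mn\varrho(M),\qquad
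S(b)+\Big\{M^{-\gamma}\cdot\frac Mn\varrho(M)\Big\}^{1/2},\qquad
M^{-\gamma}\sum_\mu(\mu/M)^{1-\gamma/2}.
\]
Each is at most $C\mathcal E$. By \eqref{daub} and Lemma~\ref{l:filter}(b), the
fourth terms sum to at most
$\sum_i\I[|\tilde y_i|^2|\lambda|^{2\gamma-1}]\le Cb^{-2\gamma}$. By
Lemma~\ref{l:filter}(c), the omitted scales $\mu>M$ contribute at most
$CM^{-\gamma}$ to $B$. Hence $\hat U=\Lambda_nB+O_p(\mathcal E)$.

Put $\mathcal E_0=(b/n)^{2\alpha}+(b/n)^{1/2}b^{-\gamma}+b^{-2\gamma}$. Then
$\mathcal E_0\le\mathcal E$ and $\mathcal E_0=o(b^{-\gamma})$.
Lemma~\ref{l:cross} with $\mu=2b$ and $J=\sqrt{bn}$ gives
$\hat U(y_{0,1},\sqrt{bn})=\Lambda_nv+O_p(\mathcal E_0)$. Moreover
\begin{equation}\label{vhat}
\hat v=v+O_p(\mathcal E_0).
\end{equation}
To see this, put $x=y_{0,1}*\psi$ and expand the square in $\hat v$. The signal
term is at most $C(b/n)^{2\alpha}$. The cross term is centred, with variance at
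most $Cn^{-1}\|x\|_1^2(b/n)^{2\alpha}\le Cb^{1-2\gamma}/n$. The noise term has mean
$v$, and by \eqref{quad} its variance is at most
$Cn^{-1}\|x\|_1^2\|x\|_2^2\le Cb^{1-2\gamma}/n$.

Lemmas \ref{l:filter}(d) and \ref{l:instr} now give
$\hat v/\hat U(y_{0,1},\sqrt{bn})=\Lambda_n^{-1}\{1+O_p(b^\gamma\mathcal E_0)\}$.
Multiplying by $\hat U$ and using $B\le Cb^{-\gamma}$ finishes the proof. \qed

\medskip
With the choice \eqref{bchoice}, Theorem~\ref{th:main} becomes
\begin{equation}\label{tuned}
\hat\sigma^2-V_n=\begin{cases}O_p(\omega_n)&\text{if }\nu=0,\\
O_p\{\omega_n+M^{-\gamma}+M\varrho(M)/n\}&\text{if }\nu=1,\end{cases}
\end{equation}
with $\omega_n\log n$ in place of $\omega_n$ if $\nu=1$ and $\gamma=1/2$. Indeed,
$(b/n)^{2\alpha}\asymp\omega_n$ in both cases. If $\nu=0$, then
$b^{-\gamma}\asymp\omega_n$. If $\nu=1$, both $\omega_n$ and $b$ are of smaller
order than for $\nu=0$, so $\omega_n=o(b^{-\gamma})$. Also $S(b)\asymp\omega_n$ by
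\eqref{Sb}, apart from the logarithm at $\gamma=1/2$. Comparing exponents,
$b^{-2\gamma}\le C\omega_n$ is equivalent to $\alpha\ge\min\{\gamma,1/2\}$, which
holds.

The lower bounds use the standard \emph{testing argument}. Suppose that two priors
give mass at least $8/9$ to two respective subsets of the parameter class. Suppose
that the values of the target on these subsets are at least $2g$ apart, and that
the two mixture laws of the data are within $1/9$ in total variation. Then every
estimator errs by at least $g$, with probability at least $(1-3/9)/2=1/3$, at some
point of the class. Revealing additional variables can only increase the total
variation distance.

For an even integrable $F\ge0$ on $[-\pi,\pi]$, let $\xi_F$ be a centred stationary
Gaussian process on $\R$, independent of $(a_t)$, with
$\Cov[\xi_F(0),\xi_F(u)]=\I[Fe^{\ii nu\lambda}]$. Its paths are smooth. Fix
$\chi\in C_c^\infty(\R)$ equal to $1$ on $[0,1]$.

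\begin{lemma}\label{l:hide}
Assume A3. Let $\psi^0\in\mathcal B$ satisfy $\lim j^\eta\psi^0_j>0$, let
$0<\kappa\le1$, and let $m\le n$ be a large integer. There are a filter $\psi^1$
and functions $F_0,F_1$ with the following properties. The constants may depend on
$\psi^0$ but not on $\kappa,m,n$.
\begin{itemize}
\item[(a)] $\psi^1-\psi^0$ is nonnegative and finitely supported,
$\|\psi^1-\psi^0\|_*\le C\kappa$, and
$G:=\|\psi^1\|_2^2-\|\psi^0\|_2^2\ge c\kappa^2m^{-\gamma}$.
\item[(b)] $\I[(1+n|\lambda|)^{2h}F_i]\le C\kappa(n/m)^{2h+\nu}m^{-\gamma}$ for
$0\le h\le\alpha+1$, and
$\E\|\chi\xi_{F_i}\|_H^2\le C\kappa(n/m)^{2\alpha+\nu}m^{-\gamma}$.
\item[(c)] The laws of $\{\xi_{F_i}(t/n)+(\psi^i*a)_t\}_{t=1}^n$, $i=0,1$, are
within $C\sqrt\kappa$ in total variation.
\item[(d)] If $\nu=0$, then $F_i\le C|\lambda|^{\gamma-1}$ and
$\I[F_0]-\I[F_1]=G$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a nonzero $f_1\ge0$ in $C_c^\infty(1,2)$. Put
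$\Delta_j=\kappa m^{-\eta}f_1(j/m)$ and $\psi^1=\psi^0+\Delta$. For large $m$,
$\psi^0$ is positive on the support of $\Delta$. So $G\ge\|\Delta\|_2^2$, and (a)
follows.

Put $A=2\alpha+3$ and $\Phi(\lambda)=|\lambda|^{\gamma-1}(1+m|\lambda|)^{-A}$.
Repeated summation by parts gives, on $[-\pi,\pi]$,
\begin{equation}\label{Delta}
|\tilde\Delta(\lambda)|\le C\kappa m^{1-\eta}(1+m|\lambda|)^{-A-1}
\le C\kappa|\lambda|^{\eta-1}(1+m|\lambda|)^{-A}.
\end{equation}
We shall choose $F_i\le C\kappa(n/m)^\nu\Phi$. This gives the first part of (b),
since $1+n|\lambda|\le(n/m)(1+m|\lambda|)$. The second part then follows from
\[
\E\|\chi\xi_F\|_H^2=\I\big[F\,\|\chi e^{\ii n\lambda\,\cdot}\|_H^2\big]
\le C\,\I\big[(1+n|\lambda|)^{2\alpha}F\big].
\]

If $\nu=0$, let $F_0$ and $F_1$ be the positive and negative parts of
$|\tilde\psi^1|^2-|\tilde\psi^0|^2$. They are at most $C\kappa\Phi$ by
\eqref{Delta} and the proof of Lemma~\ref{l:filter}(a). Since
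$F_0+|\tilde\psi^0|^2=F_1+|\tilde\psi^1|^2$, the two Gaussian laws in (c) coincide,
and (d) holds.

If $\nu=1$, take $F_0=F_1=F:=\kappa(n/m)\Phi$ and reveal all the innovations. The
two conditional laws are Gaussian with a common covariance matrix $\Sigma$. Their
means differ by the restriction $x$ to $\{1,\dots,n\}$ of
$x'=\Delta*(a\mathbf 1_{[1-2m,n]})$. For $u\in\R^n$, Parseval's identity and the
Cauchy--Schwarz inequality give
$(u^\top x)^2\le(u^\top\Sigma u)\,\I[|\tilde x'|^2/F]$. So
$x^\top\Sigma^{-1}x\le\I[|\tilde x'|^2/F]$. By \eqref{Delta}, the Kullback--Leibler
divergence is
\[
\tfrac12\E\,x^\top\Sigma^{-1}x\le\tfrac12(n+2m)\,\I[|\tilde\Delta|^2/F]
\le C\kappa m\,\I[(1+m|\lambda|)^{-A}]\le C\kappa .
\]
Pinsker's inequality gives (c).
\end{proof}

\begin{lemma}\label{l:shift}
Assume A4. Let $Q_x$ be the law of $a_0+x$, and let $\mathcal L_x=dQ_x/dQ$. Then
$\mathrm{KL}(Q_x\|Q)\le Cx^2$ for all $x$. There is $I_Q<\infty$ such that, for
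$|x|,|x'|\le h\le1$,
\[
\E[\mathcal L_x(a_0)\mathcal L_{x'}(a_0)]\le\exp(I_Qxx'+Ch^3).
\]
\end{lemma}

\begin{proof}
Let $-\ell$ be the derivative of the log-density. By A4,
$|\log\mathcal L_x-x\ell|\le Cx^2$. Since $\E\mathcal L_x=1$, we get
$\E e^{x\ell}\le e^{Cx^2}$ for all real $x$. Thus $\ell(a_0)$ has all exponential
moments and mean zero. It follows that
$\mathrm{KL}(Q_x\|Q)=-\E\log\mathcal L_{-x}\le Cx^2$. It also follows that
$\|\mathcal L_x-1-x\ell\|_{L^2(Q)}\le Cx^2$ for $|x|\le1$. The last claim, with
$I_Q=\E\ell^2$, now follows from
$\E\mathcal L_x\mathcal L_{x'}=1+\E(\mathcal L_x-1)(\mathcal L_{x'}-1)$.
\end{proof}

\paragraph{Proof of Theorem \ref{th:snr}.}
(i) Write $e_n=e_n(\rho)$, which tends to zero. By the definition of $\hat P$,
\[
\hat P-P_n=2\langle s-\bar s,\eps\rangle_n-(\hat\sigma^2-V_n).
\]
By Lemma~\ref{l:filter}(a), the covariance matrix of $(\eps_1,\dots,\eps_n)$ has
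operator norm at most $Cn^{1-\gamma}$. So the first term is
$O_p(n^{-\gamma/2}\sqrt{P_n})$. Lemma~\ref{l:signal}(b) gives $P_n/P=1+O(e_n)$.
Moreover $M/n\le Ce_n$, $\varrho(M)\le P_n$ and
$M^{-\gamma}/P\le C(n^\gamma\rho)^{\gamma/2-1}\le Ce_n$. By \eqref{tuned},
$\hat\sigma^2-V_n=O_p(Pe_n)$, and so $\hat P/P=1+O_p(e_n)$. Since $P\le C$,
$\sigma^2\ge c$ and $S(1)\le Cn^{-\gamma/2}\le Ce_n$, Lemma~\ref{l:smooth} also
gives $\hat\sigma^2/\sigma^2=1+O_p(e_n)$. Take logarithms.

(ii) It suffices to treat the two terms of $e_n$ separately. Fix
$f\in C_c^\infty(0,1/2)$ with $\int f=0$ and $\int f^2=1$. Choose $\rho_0$ so that
$\sqrt{2\rho_0}\|f\|_H\le L/2$. In each step $\kappa$ is a small constant.

\emph{Step 1: the term $(n^\gamma\rho)^{-1/2}$.} Let $\psi=\psi^\circ$. Its inverse
filter $\phi$ is the coefficient sequence of $(1-z)^{1-\eta}$. It sums to zero and
satisfies $|\phi_j|\le C(1+j)^{\eta-2}$. Since
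$|\tilde\phi|^2=|1-e^{-\ii\lambda}|^{1-\gamma}$, H\"older's inequality gives
\begin{equation}\label{white}
\|\phi*u\|_2^2\le\|\nabla u\|_2^{1-\gamma}\|u\|_2^{1+\gamma}.
\end{equation}
Consider signals $s=\sqrt\rho f+u$ with $u$ supported in $(0,1)$, and write
$u_t=u(t/n)$. Reveal $(a_t)_{t\le0}$. Subtract from the data the contribution of
these innovations and of $\sqrt\rho f$, and apply $\phi$. This invertible operation
turns the data into
\begin{equation}\label{loc}
a_t+(\phi*u)_t,\qquad t=1,\dots,n.
\end{equation}
Compare $u=0$ with $u=\kappa n^{-\gamma/2}f$. By \eqref{white} and
Lemma~\ref{l:shift}, the divergence is at most $C\kappa^2$. Both parameters lie in
$\CC(\rho)$, and their SNRs differ by
$20\log_{10}\{1+\kappa(n^\gamma\rho)^{-1/2}\}$. The testing argument applies. This
settles the case $\nu=1$, $\gamma\le1/2$, because there
$\omega_n/\rho=(n^\gamma\rho)^{-1}$.

\emph{Step 2: the term $\omega_n/\rho$ for $\nu=1$, $\gamma>1/2$.} We use the
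random signs of \citet{Ing} in the experiment \eqref{loc}. Put
$k=\lceil n^{2\gamma/(4\alpha+2\gamma-1)}\rceil$. Since $\alpha>1/2$ and
$\gamma<1$, we have $k=o(n^{2/3})$. For $\zeta\in\R^k$ let
\[
u_\zeta(x)=\sqrt\kappa\,k^{-\alpha}\sum_{j=0}^{k-1}\zeta_jf(2kx-k-j),
\]
which is supported in $(1/2,1)$. Let $W\zeta$ be the restriction of
$\phi*u_\zeta$ to $\{1,\dots,n\}$. The bumps have disjoint supports, so the sampled
sequences satisfy
\[
\|u_\zeta\|_2^2\le C\kappa k^{-2\alpha}\frac nk\|\zeta\|_2^2,\qquad
\|\nabla u_\zeta\|_2^2\le C\kappa k^{-2\alpha}\frac kn\|\zeta\|_2^2 .
\]
By \eqref{white},
$\|W^\top W\|_{\rm op}\le C\kappa k^{-2\alpha}(n/k)^\gamma\le C\kappa k^{-1/2}$.

Now let $\zeta\in\{-1,1\}^k$. Since $\phi$ sums to zero,
\[
\|W\zeta\|_\infty\le C\sqrt\kappa\,k^{-\alpha}\sum_{j\ge1}j^{\eta-2}\min\{1,jk/n\}
\le Ck^{-\alpha}(k/n)^{1-\eta}\le Ck^{1/4}n^{-1/2}.
\]
Hence $n\max_\zeta\|W\zeta\|_\infty^3\to0$. Let $\zeta,\zeta'$ be independent and
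uniform on $\{-1,1\}^k$. By Lemma~\ref{l:shift}, one plus the chi-square divergence
of the mixture over $\zeta$ from the law with $u=0$ is at most
\[
e^{o(1)}\E\exp(I_Q\zeta^\top W^\top W\zeta')
\le e^{o(1)}\exp\big(\tfrac12I_Q^2k\|W^\top W\|_{\rm op}^2\big)
\le e^{C\kappa^2+o(1)}.
\]
Interpolation between the orders $0$ and $q$ gives
$\|u_\zeta\|_H\le C\sqrt\kappa$. So all these parameters lie in $\CC(\rho)$. The
signal power is $\rho$ under one hypothesis and $\rho+\kappa k^{-2\alpha}/2$ under
the other. Since $k^{-2\alpha}\asymp\omega_n$, the testing argument gives the
bound.

\emph{Step 3: the term $\omega_n/\rho$ for $\nu=0$.} The classes $\CC(\rho)$ are
nested, so we may assume $\rho\ge\omega_n$. Apply Lemma~\ref{l:hide} with
$\psi^0=\psi^\circ$ and $m=\lceil\omega_n^{-1/\gamma}\rceil$, so that
$(n/m)^{2\alpha}m^{-\gamma}\le1$. Under prior $i$ the filter is $\psi^i$ and
$s=\sqrt{2\rho}f+\chi\xi$, where $\xi=\xi_{F_i}$. Fix $\kappa$ so small that
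$\psi^1$ satisfies A2, that A1 holds with probability at least $17/18$, and that
$\I[F_i]\le\omega_n$. Then $c\,\omega_n\le G\le\rho$, and the two mixture laws
coincide. We have $P=2\rho+\I[F_i]+R$, where
\[
R=2\sqrt{2\rho}\int_0^1f\xi+\Big(\int_0^1\xi^2-\I[F_i]\Big)
-\Big(\int_0^1\xi\Big)^2 .
\]
By \eqref{bath} and Lemma~\ref{l:hide}(d), both $\int_0^1f\xi$ and $\int_0^1\xi$
have variance at most $Cn^{-\gamma}$. With
$K(\lambda)=|\int_0^1e^{\ii nu\lambda}du|^2$, the same facts give
\[
\Var\int_0^1\xi^2\le2\,\I[F_i]\sup_{\lambda'}\I[F_i\,K(\cdot-\lambda')]
\le C\omega_nn^{-\gamma}.
\]
Thus $\E|R|\le C\sqrt\rho\,n^{-\gamma/2}$.

Suppose that $\sqrt\rho\,n^{-\gamma/2}\le c'\omega_n$ for a small enough constant
$c'$. Then $|R|\le G/4$ with probability at least $17/18$. On these events
$\rho\le P\le4\rho$. The signal power under prior $0$ exceeds that under prior $1$
by at least $G/2$, and the noise power under prior $0$ is smaller. The SNRs
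therefore differ by at least $c\,\omega_n/\rho$, and the testing argument applies.
In the remaining case $\omega_n/\rho\le C(n^\gamma\rho)^{-1/2}$, and Step 1
suffices. \qed

\paragraph{Proof of Theorem \ref{th:noise}.}
(i) If $\nu=0$, then $\delta_n=\omega_n$ and \eqref{tuned} applies. If $\nu=1$,
then $M^{-\gamma}\asymp(M/n)^{2\alpha+1}\asymp\delta_n$. Also
$\omega_n\log n=o(\delta_n)$. This is clear for $\gamma\le1/2$, and for
$\gamma>1/2$ it reduces to $\gamma<\alpha+1/2$. So \eqref{tuned} gives the first
claim. The second follows from Lemma~\ref{l:smooth} and
$S(1)\le C(n^{-1/2}+\delta_n)$.

(ii) Apply Lemma~\ref{l:hide} with $\psi^0=\psi^\circ$ and
$m=\lceil\delta_n^{-1/\gamma}\rceil$, so that
$(n/m)^{2\alpha+\nu}m^{-\gamma}\le1$. Use the priors $(\chi\xi_{F_i},\psi^i)$. For
small $\kappa$ they satisfy the conditions of the testing argument, and
$G\ge c\,\delta_n$.

For the term $n^{-1/2}$, let $s=0$. Compare $\psi^\circ$ with the filter obtained
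by adding $h=\kappa n^{-1/2}$ to $\psi^\circ_1=1-\eta$. The noise powers differ by
at least $2(1-\eta)h$. The operation that led to \eqref{loc} turns the data into
$a_t$ under the first hypothesis, and into
$a_t+h\sum_{j=0}^{t-1}\phi_ja_{t-1-j}$ under the second. The shift at time $t$ is
determined by the revealed innovations and the earlier data. By the chain rule and
Lemma~\ref{l:shift}, the divergence is at most $Cnh^2\|\phi\|_2^2\le C\kappa^2$.
The testing argument applies. \qed

\paragraph{Proof of Theorem \ref{th:generic}.}
Let $\mathcal O_k$ be the set of points of $\mathcal O$ at which
\[
\Pr\big[\,|T_n-\sigma^2|>\delta_n(\log n)^{-\eta}\big]\le1/4
\quad\text{for all }n\ge k .
\]
Since $\eta<1$, the set in the theorem is contained in
$\bigcup_{k\ge2}\mathcal O_k$. We show that each $\mathcal O_k$ is closed in
$\mathcal O$ and has empty interior.

For fixed $n$, the data are an invertible triangular matrix times
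$(a_1,\dots,a_n)$, plus an independent vector. The matrix depends continuously on
$(s,\psi)$, and so does the vector, in $L^2$. Since $(a_1,\dots,a_n)$ has a
density, the law of the data is continuous in total variation. As $\sigma^2$ is
also continuous, the probability above is lower semicontinuous. Hence
$\mathcal O_k$ is closed.

Suppose that $\mathcal O_k$ contains a ball centred at $(s^0,\psi^0)$. Apply
Lemma~\ref{l:hide} with $\alpha=2$ and
$m=\lceil\delta_n^{-1/\gamma}\log n\rceil$, and let $\xi=\xi_{F_i}$. By part (b),
the variances of $\xi,\xi',\xi''$ are at most $C(\log n)^{-4}$, and that of
$\xi'''$ is at most $Cn^2$. On a grid of mesh $n^{-4}$ in $[0,1]$, Gaussian tail
bounds show that the maxima of $|\xi|,|\xi'|,|\xi''|$ are
$O_p\{(\log n)^{-3/2}\}$. For $h\le2$, the oscillation of $\xi^{(h)}$ between grid
points is at most $n^{-2}\|\xi^{(h+1)}\|_{L^2[0,1]}=O_p(1/n)$. So
$\|\xi\|_{C^2[0,1]}\to0$ in probability.

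For a small fixed $\kappa$, the priors $(s^0+\xi_{F_i},\psi^i)$ therefore
concentrate on the ball. By the testing argument, for every large $n$ the ball
contains a point at which $T_n$ errs by at least
$c\kappa^2\delta_n(\log n)^{-\gamma}$ with probability at least $1/3$. Since
$\gamma<\eta$, this contradicts the definition of $\mathcal O_k$. The density claim
follows from Baire's theorem. \qed

\end{document}
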